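\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{On the Uniform Distance Between Near-Optimal and Optimal
Singular Stochastic Controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an $\varepsilon$-optimal singular control must stay close to the
optimal one at all times. We treat monotone singular controls with linearly
independent directions and a regular control in the drift. The state is affine in
the controls, and the costs are strongly convex and regular in time. The dimension is
arbitrary, and the noise is uncontrolled and may be degenerate. Away from the two ends
of the time interval, the root mean square of the uniform distance is
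$O(\varepsilon^{\delta})$ for some $\delta>0$. Every $\delta<1/4$ is allowed for a
scalar singular control, and for follower problems with diagonally dominant costs. A
planar linear-quadratic example shows that $1/4$ cannot be exceeded. The proof uses an
estimate of Meyers type to show that the optimal singular control is H\"older
continuous inside the time interval.
\end{abstract}

\section{\textbf{Introduction}}

\noindent The system studied here is
\begin{equation}
dx_t=\big(f(t,x_t)+Bu_t\big)dt+\sigma(t,x_t)\,dW_t+G\,d\eta_t,\qquad x_{0-}=y,
\tag{1.1}\label{1.1}
\end{equation}
where $W$ is a Brownian motion, $u$ is a regular control, and $\eta$ has $m$
nondecreasing components. Its cost is
\begin{equation}
J(u,\eta)=\E\Big[\nu h(x_T)+\int_0^T\big(\ell(t,x_t)+j(u_t)\big)dt
+\int_{[0,T]}k_t\cdot d\eta_t\Big],
\tag{1.2}\label{1.2}
\end{equation}
where $\nu=1$ or $\nu=0$ according as a terminal cost is present or not. The value of
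the problem is $V=\inf J$.

Zhou \cite{zhou} showed that a control with $J\le V+\varepsilon$ satisfies the maximum
principle up to a power of $\varepsilon$. Hafayed, Abbas and Veverka \cite{hav} took up
this programme for singular controls, whose exact maximum principle is found in
\cite{ch,bm}. In order to use Ekeland's principle they work with the distance
\begin{equation}
d_2(\eta,\eta')=\Big[\E\sup_{t}|\eta_t-\eta'_t|^2\Big]^{1/2}.
\tag{1.3}\label{1.3}
\end{equation}
This suggests a question. \emph{Is an $\varepsilon$-optimal singular control close to
the optimal one in this distance, and with what order in $\varepsilon$?} Strong
convexity controls only the time integral of the squared difference. It does not detect
a burst of action performed slightly too early or too late. So one has to know how fast
an optimal control can act.

The closest earlier work that we know is that of Li and \v{Z}itkovi\'c \cite{lz}. Under
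much weaker convexity assumptions they prove that optimal Lipschitz controls converge
along a subsequence in the Meyer--Zheng topology. They note that this improves to weak
convergence in $C[0,T]$ if the limit is known to be continuous and null at zero. Kruk
\cite{kruk} and Dianetti and Ferrari \cite{df} use particular near-optimal families to
describe optimal controls through Skorokhod problems in which jumps are permitted.
Information on the paths can also come from the free boundary, as in the planar problem
of Soner and Shreve \cite{ss}. For stationary uniformly elliptic problems with
coordinatewise gradient constraints, Chen and Qian \cite{cq} recently obtained
$C^{2,\alpha}$ value functions in every dimension. Their free boundaries are Lipschitz
away from corners, and up to corners in the plane under a further assumption. We know of
no earlier uniform rate for arbitrary near-optimal singular controls.

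We prove such a rate under the assumptions (H1)--(H3) below: an affine dependence on the
controls, $G$ of rank $m$, and strongly convex costs that are regular in time. On
$[\sqrt\varepsilon,T-\sqrt\varepsilon]$ the distance (\ref{1.3}) is
$O(\varepsilon^\delta)$ for some $\delta>0$, and the optimal control is H\"older
continuous on $[0,T)$. When $\nu=1$, the only obstruction to a rate on all of $[0,T]$ is
an optimal jump at $0$ or $T$. If $m=1$, or under a dominance condition, every
$\delta<1/4$ is allowed, and in both classes the number $1/4$ is best possible. No
ellipticity and no property of the free boundary is used.

Section 2 contains the assumptions and the first-order conditions. Section 3 proves the
general rate, and Section 4 deals with the order $1/4$. A contraction property is proved
in the Appendix.

\section{\textbf{Assumptions and formulation of the problem}}

\noindent Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of an
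$l$-dimensional Brownian motion $W$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and
$\|\cdot\|_q$ for the norm of $L^q(\Omega)$. A star denotes the transpose. Let
$\mathbb A_1\subset\R^d$ be nonempty, closed and convex.

\head{Definition 1.} \textit{A pair $(u,\eta)$ is admissible if}

\noindent\textit{1) $u$ is progressive and $\mathbb A_1$-valued, with
$\E\int_0^T|u_t|^2dt<\infty$;}

\noindent\textit{2) $\eta$ is adapted, right-continuous and nondecreasing in $\R^m$,
with $\eta_{0-}=0$ and $\E|\eta_T|^2<\infty$.}

\noindent\textit{When $\nu=0$ we exclude a jump at $T$, which cannot lower the cost.}

\medskip
The following conditions are in force throughout.

\begin{description}
\item[(H1)] $f$ and $\sigma$ are Borel on $[0,T]\times\R^n$, Lipschitz in $x$ uniformly
in $t$, and bounded at $x=0$. The $n\times m$ matrix $G$ has rank $m$. There are a
subspace $\mathcal E\subset\R^n$, containing the ranges of $G$ and $B$, and a linear map
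$A:\mathcal E\to\mathcal E$ such that
\[
f(t,x+e)=f(t,x)+Ae,\qquad \sigma(t,x+e)=\sigma(t,x)\qquad(e\in\mathcal E).
\]
\item[(H2)] $\ell$ is continuous. The functions $\ell(t,\cdot)$, $h$ and $j$ are $C^2$
with uniformly bounded second derivatives. For some $\kappa>0$ we have
$j_{uu}\ge\kappa I$, and $\ell_{xx},h_{xx}\ge\kappa I$ as quadratic forms on
$\mathcal E$. Moreover
\[
|\ell_x(t,x)-\ell_x(r,x)|\le C|t-r|^{1/2}(1+|x|).
\]
\item[(H3)] $k:[0,T]\to[0,\infty)^m$ has a $\frac12$-H\"older derivative $\dot k$.
\end{description}

\noindent Condition (H1) covers linear systems with additive noise
($\mathcal E=\R^n$). It also covers monotone followers of an arbitrary Lipschitz
diffusion ($A=0$, $B=0$), with the target placed among the coordinates of $x$.

Let $z$ solve (\ref{1.1}) with both control terms removed. Then $x=z+\xi$, where
\begin{equation}
\xi_t=G\eta_t+\int_0^t(A\xi_s+Bu_s)\,ds.
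\tag{2.1}\label{2.1}
\end{equation}
Let $\mu$ be Lebesgue measure on $[0,T]$ plus a mass $\nu$ at $T$. In integrals against
$\mu$, $\ell(T,\cdot)$ stands for $h$. We write $\nabla\ell$ for the orthogonal
projection of $\ell_x$ on $\mathcal E$. For any pair $v=(u,\eta)$, not necessarily
admissible, put
\[
|v|_p^p=\int_0^T|u_t|^pdt+\sum_{i=1}^m\int|\eta^i_t|^p\mu(dt),\qquad
\|v\|_{\LL^p}^p=\E|v|_p^p .
\]
Let $\LL^p$ be the space of progressive pairs with finite norm. By (\ref{2.1}) and
Gronwall's lemma, the linear map $\Lambda v=(u,\xi)$ is bounded for each of these norms.
It is bounded below for $p=2$, because $G$ is injective.

Integration by parts gives $J=J_0+\Phi$ on admissible pairs, where
\[
J_0(v)=\E\Big[\int\ell(t,z_t+\xi_t)\mu(dt)+\int_0^T\big(j(u_t)-\dot k_t\cdot\eta_t\big)dt\Big].
\]
Here $\Phi(v)=\E[k_T\cdot\eta_T]$ if $u$ is $\mathbb A_1$-valued and $\eta$ has a
nonnegative nondecreasing version, and $\Phi(v)=\infty$ otherwise. If $\nu=0$, then
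$\eta_T$ means $\eta_{T-}$, and $0\cdot\infty=0$. The functional $\Phi$ is convex and
lower semicontinuous on $\LL^2$. For $\nu=0$ this holds because $\eta_{T-}$ is the
increasing limit of the averages of $\eta$ over $[t,T]$. The functional $J_0$ is
strongly convex, with Lipschitz gradient
\[
\mathcal Av=\Lambda^*\big(j_u(u),\nabla\ell(\cdot,z+\xi)\big)-(0,\dot k).
\]
The adjoint $\Lambda^*$ is taken among progressive processes. By duality it is bounded
for every exponent $p\in(1,\infty)$.

It follows that $J=J_0+\Phi$ has a unique minimizer $\bar v=(\bar u,\bar\eta)$ in
$\LL^2$, with state $\bar x$, and that
\begin{equation}
\|v-\bar v\|_{\LL^2}^2\le C\big(J(v)-J(\bar v)\big).
\tag{2.2}\label{2.2}
\end{equation}
For $\nu=0$, the integrability of $\bar\eta_T$ required by Definition 1 will be proved
in Theorem 1. For any $\lambda>0$, the minimizer is characterized by
\begin{equation}
\bar v=\Pi(\bar v-\lambda\mathcal A\bar v),\qquad
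\Pi a=\mathop{\rm argmin}_v\Big\{\tfrac12\|v-a\|_{\LL^2}^2+\lambda\Phi(v)\Big\}.
\tag{2.3}\label{2.3}
\end{equation}

The first-order adjoint process, projected on $\mathcal E$, and the marginal cost of
action are
\[
\Psi_t=\E_t\int_{[t,T]}e^{A^*(s-t)}\nabla\ell(s,\bar x_s)\mu(ds),\qquad
Y_t=k_t+G^*\Psi_t .
\]
Both are continuous, and $Y+\int_0^\cdot g_s\,ds$ is a square integrable martingale,
where
\begin{equation}
g_t=G^*\ell_x(t,\bar x_t)+(AG)^*\Psi_t-\dot k_t .
\tag{2.4}\label{2.4}
\end{equation}
We need the maximum principle in the following well-known form (compare \cite{ch,lz}).

\head{Lemma 1.} \textit{Almost surely $Y\ge0$ and $\int_{[0,T]}Y_t\cdot d\bar\eta_t=0$.
Moreover $\bar u_t$ minimizes $j(u)+\Psi_t\cdot Bu$ over $\mathbb A_1$,
$dt\otimes\mathbb P$-a.e.}

\head{Proof.} By Fubini's theorem and optional projection, the derivative of $J$ at
$\bar v$ along a feasible direction $(\hat u,\hat\eta)\in\LL^2$, with $\hat\eta$ of
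square integrable variation, is
\[
\E\int_0^T\big(j_u(\bar u)+B^*\Psi\big)\cdot\hat u\,dt+\E\int_{[0,T]}Y\cdot d\hat\eta .
\]
It is nonnegative. In the $i$-th component of $\hat\eta$ take first $1_S1_{[t,T]}$ with
$S\in\mathcal F_t$, and then $-\bar\eta^i_{\cdot\wedge t}$. Here $t<T$, and also $t=T$
if $\nu=1$. Convex perturbations of $\bar u$ give the last assertion. \fin

\section{Necessary conditions for near-optimality in the uniform distance}

\noindent We show that uniform closeness to $\bar\eta$ is necessary for
near-optimality. The idea is to resample the noise on a time window of length $\tau$.
This moves $z$ by about $\tau^{1/2}$. A Lipschitz estimate in $\LL^p$ then shows that
the average of $\bar\eta$ over the window moves by at most about $\tau^{1/2-1/p}$.
Convexity supplies $p=2$, which gives nothing, but any $p>2$ is enough.

\head{Definition 2.} An admissible pair is \emph{$\varepsilon$-optimal} if its cost is
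at most $V+\varepsilon$.

\head{Definition 3.} A \emph{coupling} is a pair $W,W'$ of Brownian motions with respect
to one filtration $(\mathcal G_t)$ satisfying the usual conditions. Primes denote the
processes of Section 2 built from $W'$. We call $p>2$ a \emph{stability exponent} if
$\bar v\in\LL^p$ and, with one constant for all couplings,
\begin{equation}
\E|\bar v-\bar v'|_p^p\le C\,\E\sup_t|z_t-z'_t|^p .
\tag{3.1}\label{3.1}
\end{equation}

The next lemma is an analogue of Meyers' theorem for elliptic equations \cite{meyers}.
The fixed point argument is the one used in that setting by Gr\"oger \cite{groger}.

\head{Lemma 2.} \textit{A stability exponent exists.}

\head{Proof.} Fix a coupling and work with $(\mathcal G_t)$-progressive processes. This
does not change the minimizer. Indeed
$\E[v_t|\mathcal F_T]=\E[v_t|\mathcal F_t]$ for such a process, and by Jensen's
inequality this conditioning does not increase $J$ (compare
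\cite[Proposition 3.1]{lz}). The same is true for $W'$. Hence $\bar v$ and $\bar v'$
satisfy (\ref{2.3}) with the same $\Pi$, and with gradients $\mathcal A$ and
$\mathcal A'$ that differ only through $z$.

For given $v_1,v_2$ we have
\[
(v_1-\lambda\mathcal Av_1)-(v_2-\lambda\mathcal Av_2)=\mathcal S(v_1-v_2),\qquad
\mathcal S=I-\lambda\Lambda^*\Gamma\Lambda .
\]
Here $\Gamma$ is multiplication by the averaged Hessians of $j$ and of $\ell$ along
$\mathcal E$, so that $\kappa I\le\Gamma\le CI$. Fix $\lambda$ small. The self-adjoint
operator $\mathcal S$ then has norm at most $\rho_2<1$ on $\LL^2$, and its
complexification has norm at most $\rho_4<\infty$ on $\LL^4$. These bounds do not depend
on $v_1$, $v_2$ or the coupling. By the Riesz--Thorin theorem for Euclidean-valued
functions, there are $p>2$ and $\rho<1$ such that $\mathcal S$ has norm at most $\rho$
on $\LL^p$.

By Proposition A1, $\Pi$ is nonexpansive in $\LL^p$. Also $\Pi0$ is a constant and
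$\mathcal A0\in\LL^p$. So $v\mapsto\Pi(v-\lambda\mathcal Av)$ is a strict contraction of
$\LL^p$, and its fixed point is $\bar v$. Finally,
\[
(1-\rho)\|\bar v-\bar v'\|_{\LL^p}
\le\lambda\|\mathcal A\bar v'-\mathcal A'\bar v'\|_{\LL^p}
\le C\big\|\sup_t|z_t-z'_t|\big\|_p .
\]
\fin

For the rest of this section, $p$ is any stability exponent and
$\gamma=\frac12-\frac1p$. Constants may depend on the moment exponent
$q\in[2,\infty)$.

\head{Lemma 3.} \textit{Let $X=\Theta(z,\bar v)$, where $\Theta$ is a real functional of
the paths which is $K$-Lipschitz for the norm $\sup_t|z_t|+|v|_p$. Then, for every $q$,}
\[
\|\E_tX-\E_rX\|_q\le CK\sqrt{t-r},\qquad 0\le r\le t\le T .
\]

\noindent\textbf{Proof.} Take $K=1$ and put $M_t=\E_tX$. Fix $r<t$ and
$S\in\mathcal F_r$. Let $\widehat W$ be an independent Brownian motion. Let $W'$ have
the increments of $\widehat W$ on $S\times(r,t]$ and those of $W$ elsewhere. This is a
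coupling in the filtration of $(W,\widehat W)$. We have $z'=z$ outside $S$ and before
time $r$, and the two equations have the same noise after time $t$. The usual estimates
for SDEs give
\[
\E\sup_s|z_s-z'_s|^p\le C(t-r)^{p/2}\,\E\big[1_S(1+|z_r|)^p\big].
\]
Now $M_t-M'_t=\E[X-X'|\mathcal G_t]$, and $\E[M'_t|\mathcal F_T]=M_r$ on $S$. Jensen's
inequality, used twice, and (\ref{3.1}) yield
\[
\E\big[1_S|M_t-M_r|^p\big]\le\E|X-X'|^p\le C(t-r)^{p/2}\,\E\big[1_S(1+|z_r|)^p\big].
\]
Since $S$ is arbitrary,
\[
\E_r\big[\langle M\rangle_t-\langle M\rangle_r\big]=\E_r|M_t-M_r|^2\le C(t-r)(1+|z_r|)^2 .
\]
Summing over fine partitions shows that
$C\int_0^\cdot(1+|z_s|)^2ds-\langle M\rangle$ is a submartingale. It is continuous and of
finite variation, hence nondecreasing. Since $\sup|z|$ has all moments, the
Burkholder--Davis--Gundy inequality completes the proof. \fin

\noindent\textbf{Lemma 4.} \textit{Put $\zeta=\bar x-G\bar\eta$. For every $q$ and
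$0\le r\le t<T$,}
\[
\|\bar\eta_t\|_q\le C(T-t)^{-1/p},\qquad\|\zeta_t\|_q+\|\Psi_t\|_q\le C,\qquad
\|\zeta_t-\zeta_r\|_q+\|\Psi_t-\Psi_r\|_q\le C\sqrt{t-r}.
\]

\noindent\textbf{Proof.} Lemma 3 with $X=|\bar v|_p$, $r=0$ and $t=T$ shows that
$|\bar v|_p$ has all moments. Monotonicity of $\bar\eta$ gives the first bound. The
bounds on $\zeta$ follow from (\ref{2.1}) and the Cauchy--Schwarz inequality.

Write $\Psi_t=\E_tX_t$, where $X_t$ is the integral in the definition of $\Psi_t$. The
components of $X_t$ satisfy the hypothesis of Lemma 3, uniformly in $t$. With
$Z=1+\sup|z|+|\bar v|_p$, we also have $|X_t|\le CZ$ and
$|X_t-X_r|\le CZ\sqrt{t-r}$. It remains to write
$\Psi_t-\Psi_r=(\E_tX_t-\E_rX_t)+\E_r(X_t-X_r)$. \fin

Lemma 3 controls the random fluctuations of $\bar\eta$. It does not exclude a fast rise
that can be foreseen. The next lemma does so by means of the first-order conditions. For
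$I=[r,t]$ put $\omega_q(I)=\|\bar\eta_t-\bar\eta_r\|_q$, and let $aI$ be the concentric
interval of length $a|I|$.

\head{Lemma 5.} \textit{Let $0<\beta<\gamma$ and $q\ge2$. There is $C$ such that, for
every $I=[r,t]\subset[0,T]$ with $t+|I|\le T$,}
\begin{equation}
\omega_q(\tfrac13I)^2\le C\big(|I|^{2\beta}+|I|^\beta\omega_q(I)\big).
\tag{3.2}\label{3.2}
\end{equation}

\noindent\textbf{Proof.} Write $\eta=\bar\eta$, $\tau=|I|$, $\theta=\tau^\beta$ and
$R=|\eta_t-\eta_r|$. Let $[\varphi]_K$ denote the time average of $\varphi$ over $K$.
Let $I^+$ be the right half of $I$, and let $I_1,I_3$ be its first and last thirds. Put
\[
X=\sum_{K\in\{I,I^+,I_1,I_3\}}\big|[\eta]_K-\E_r[\eta]_K\big| .
\]
Each average is $\mathcal F_t$-measurable and $C\tau^{-1/p}$-Lipschitz for $|\cdot|_p$.
By Lemma 3, every $L^q$ norm of $X$ is $O(\tau^\gamma)$.

Freeze the coefficients of (\ref{2.4}) at time $r$ by setting
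\[
F(a)=G^*\ell_x(r,\zeta_r+Ga)+(AG)^*\Psi_r-\dot k_r,\qquad e_s=g_s-F(\eta_s).
\]
The map $F:\R^m\to\R^m$ is $\mathcal F_r$-measurable. It is Lipschitz and strongly
monotone, with deterministic constants. For $s\in I$,
\[
|e_s|\le C\big(\tau^{1/2}(1+|\bar x_s|)+|\zeta_s-\zeta_r|+|\Psi_s-\Psi_r|\big).
\]
Since $T-s\ge\tau$, Lemma 4 gives $\|e_s\|_q\le C\tau^\gamma$.

Define the $\mathcal F_r$-measurable quantities
\[
c=\E_r[\eta]_I,\qquad b=\E_r[\eta]_{I^+}-c,\qquad
U_i^2=\E_r\big[|\eta^i-c^i|^2\big]_I,\qquad U^2=\sum_iU_i^2 .
\]
By strong monotonicity,
\begin{equation}
U^2\le C\sum_iP_i,\qquad P_i=\E_r\big[(F^i(\eta)-F^i(c))(\eta^i-c^i)\big]_I .
\tag{3.3}\label{3.3}
\end{equation}
We estimate $P_i$ separately on two $\mathcal F_r$-measurable events.

\head{First case: $b^i\ge\theta$.} Integrate $Y^i(\eta^i-c^i)$ by parts over $(r,t]$. By
Lemma 1 and the inequality $c^i\ge\eta^i_r$,
\[
\E_r\int_r^tg^i_s(\eta^i_s-c^i)\,ds
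=Y^i_r(\eta^i_r-c^i)+\E_r\big\{Y^i_t(c^i-\eta^i_t)\big\}
\le\E_r\big\{Y^i_t(c^i-\eta^i_t)\big\}.
\]
In the present case $c^i-\eta^i_t\le c^i-[\eta^i]_{I^+}\le X-\theta$. The term $F^i(c)$
contributes nothing to $P_i$, because $\E_r[\eta^i-c^i]_I=0$. Therefore
\[
P_i\le\tau^{-1}\E_r\big\{|Y_t|(X-\theta)_+\big\}+U\big(\E_r[|e|^2]_I\big)^{1/2}.
\]

\noindent\textbf{Second case: $b^i<\theta$.} Let $s_0$ be the midpoint of $I$. Since
$\eta^i$ is monotone,
\[
\big[|\eta^i-[\eta^i]_I|^2\big]_I\le\big[|\eta^i-\eta^i_{s_0}|^2\big]_I
\le R\big[|\eta^i-\eta^i_{s_0}|\big]_I
=R\big([\eta^i]_{I^+}-[\eta^i]_I\big)\le R(\theta+X).
\]
Hence $U_i^2\le\E_r\{R(\theta+X)+X^2\}$. The Lipschitz property of $F$ gives
$P_i\le CUU_i$.

\medskip
Insert both bounds in (\ref{3.3}) and apply Young's inequality:
\[
U^2\le C\,\E_r\Big\{\tau^{-1}|Y_t|(X-\theta)_++[|e|^2]_I+R(\theta+X)+X^2\Big\}.
\]
For every integer $N\ge1$ we have $(X-\theta)_+\le X^{N+1}\theta^{-N}$. So the first
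term has $L^{q/2}$ norm $O(\tau^{N(\gamma-\beta)-1})$, which is $O(\theta^2)$ for large
$N$. H\"older's inequality for the other terms gives
\[
\|U\|_q^2\le C\big(\theta^2+\theta\,\omega_q(I)\big).
\]
Finally, the increment of $\eta$ over $\frac13I$ lies componentwise between $0$ and
$[\eta]_{I_3}-[\eta]_{I_1}$. The norm of this vector is at most $X+2\sqrt3\,U$, and
(\ref{3.2}) follows. \fin

We come to the main result.

\head{Theorem 1.} \textit{Assume (H1)--(H3), and let $p>2$ be a stability exponent. Then
$(\bar u,\bar\eta)$ is the unique optimal control, and the following hold.}

\noindent\textit{1) For $0<\beta<\frac12-\frac1p$, the random variable}
\[
H_\beta=\sup_{0\le r<t<T}\frac{|\bar\eta_t-\bar\eta_r|}{(t-r)^\beta}
\]
\textit{has moments of all orders.}

\noindent\textit{2) For $0<\delta<\frac{p-2}{4(p-1)}$ there is $C$ such that, for
$0<\varepsilon\le\min(1,T^2/4)$, every $\varepsilon$-optimal pair
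$(u^\varepsilon,\eta^\varepsilon)$, with state $x^\varepsilon$, satisfies}
\begin{equation}
\Big\|\sup_{\sqrt\varepsilon\le t\le T-\sqrt\varepsilon}
\big(|\eta^\varepsilon_t-\bar\eta_t|+|x^\varepsilon_t-\bar x_t|\big)\Big\|_2
\le C\varepsilon^\delta .
\tag{3.4}\label{3.4}
\end{equation}
\textit{3) The lower limit in (\ref{3.4}) can be replaced by $0$ if $\bar\eta_0=0$. The
upper limit can be replaced by $T$ if $\nu=1$ and $\bar\eta_T=\bar\eta_{T-}$ a.s.}

\head{Proof. H\"older continuity.} Fix $0<\beta<\gamma$, $q\ge2$, and an integer $N$
with $\beta'=\beta-2^{-N}>0$. Let $I$ have length $\tau$, with $3^{N+1}I\subset(0,T)$.
Put $a_i=1+\tau^{-\beta}\omega_q(3^iI)$. Lemma 5 gives $a_{i-1}\le C\sqrt{a_i}$ for
$1\le i\le N$. Lemma 4 gives $a_N\le C\tau^{-1}$. Consequently
\[
\omega_q(I)\le C\tau^{\beta'} .
\]
Now let $0\le r<t\le T$. Divide each half of $(r,t)$ into consecutive pieces of lengths
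$2^{-i}(t-r)$, $i\ge2$, shrinking towards the endpoint. Cut each piece into $3^{N+1}$
equal parts. The last estimate applies to every part. Summation gives
$\|\bar\eta_{t-}-\bar\eta_r\|_q\le C(t-r)^{\beta'}$. For $t<T$ we may replace
$\bar\eta_{t-}$ by $\bar\eta_t$, by approaching $t$ from the right.

The exponent $\beta'$ can be taken arbitrarily close to $\gamma$, and $q$ is arbitrary.
So Kolmogorov's criterion proves 1). Since $\bar\eta_0$ is a constant, $\bar\eta_{T-}$
has all moments. Thus $\bar v$ is admissible also when $\nu=0$, and $V=J(\bar v)$.

\head{The uniform estimate.} Choose $\beta<\gamma$ with $\delta=\beta/(1+2\beta)$. This
is possible because $\gamma/(1+2\gamma)=(p-2)/(4(p-1))$. Put
\[
\tau=\varepsilon^{1/(1+2\beta)}\le\sqrt\varepsilon,\qquad
Z=|(u^\varepsilon,\eta^\varepsilon)-\bar v|_2 .
\]
By (\ref{2.2}), $\|Z\|_2\le C\sqrt\varepsilon$. For $t\le T-\tau$, monotonicity gives
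\[
\eta^{\varepsilon,i}_t\le[\eta^{\varepsilon,i}]_{[t,t+\tau]}
\le\bar\eta^i_t+H_\beta\tau^\beta+\tau^{-1/2}Z .
\]
For $t\ge\tau$, the average over $[t-\tau,t]$ gives the matching lower bound; at $t=T$
this requires that $\bar\eta$ does not jump there. Both error terms have $L^2$ norm
$O(\varepsilon^\delta)$. By (\ref{2.1}),
$|x^\varepsilon_t-\bar x_t|\le C(|\eta^\varepsilon_t-\bar\eta_t|+Z)$. This proves 2).

For 3), only the lower bound for $t<\tau$ and the upper bound for $t>T-\tau$ are
missing. Under the respective hypotheses they are
\[
\eta^{\varepsilon,i}_t\ge0\ge\bar\eta^i_t-H_\beta\tau^\beta,\qquad
\eta^{\varepsilon,i}_t\le\eta^{\varepsilon,i}_T\le\bar\eta^i_T+Z
\le\bar\eta^i_t+H_\beta\tau^\beta+Z .
\]
\fin

\noindent\textbf{Corollary 1.} \textit{Assume (H1)--(H3) and $\nu=1$, and let $\delta$
be as in Theorem 1. The following are equivalent.}

\noindent\textit{a) $\bar\eta$ has a.s.\ no jump at $0$ and no jump at $T$.}

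\noindent\textit{b) There is $C$ such that
$d_2(\eta^\varepsilon,\bar\eta)\le C\varepsilon^\delta$ for all small $\varepsilon$ and
all $\varepsilon$-optimal pairs.}

\noindent\textit{c) The singular parts of every minimizing sequence converge to
$\bar\eta$ for $d_2$.}

\head{Proof.} Theorem 1 shows that a) implies b), and b) clearly implies c). Consider
the two families
\begin{equation}
\bar\eta\,1_{[\tau,T]}\qquad\text{and}\qquad
\bar\eta\,1_{[0,T-\tau)}+(\E_{T-\tau}\bar\eta_T)1_{[T-\tau,T]} .
\tag{3.5}\label{3.5}
\end{equation}
Paired with $\bar u$, they are admissible and tend to $\bar v$ in $\LL^2$ as
$\tau\downarrow0$. Hence their costs tend to $V$. The lower limits of their distances to
$\bar\eta$ are at least $|\bar\eta_0|$ and $\|\bar\eta_T-\bar\eta_{T-}\|_2$
respectively. So c) implies a). \fin

In \cite{hav}, $\eta$ is left-continuous, so that it cannot jump at $T$, and $\sup|u|$ is
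square integrable. The second family in (\ref{3.5}), together with a bounded
approximation of $\bar u$, shows that these restrictions do not change $V$. Our
estimates therefore apply to the right-continuous versions of the controls that are
$\varepsilon$-optimal in that class.

\section{Sufficient conditions for every order below $1/4$}

\noindent The bound on $\delta$ in Theorem 1 tends to $1/4$ as $p\to\infty$. We can take
$p$ arbitrarily large under one further hypothesis.

\begin{description}
\item[(H4)] Either (a) $m=1$; or (b) $A=0$, $B=0$, and there is $\kappa_1>0$ such that
all the matrices $\Gamma=G^*\ell_{xx}G$, and $\Gamma=G^*h_{xx}G$ if $\nu=1$, satisfy
\[
\Gamma_{ii}-\sum_{i'\ne i}|\Gamma_{ii'}|\ge\kappa_1,\qquad1\le i\le m .
\]
\end{description}

\noindent In (b) one may first multiply the columns of $G$ by positive constants, which
only changes the units of $\eta$. In particular, (b) holds whenever $A=0$, $B=0$, $m=2$,
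$\nu=0$ and $\ell_{xx}$ is constant: it suffices to make the two diagonal entries equal.

\head{Theorem 2.} \textit{Under (H1)--(H4), every $p>2$ is a stability exponent. Hence
Theorem 1 and Corollary 1 hold for all $\beta\in(0,\frac12)$ and
$\delta\in(0,\frac14)$.}

\head{Proof. Case (b).} The operator $\mathcal S$ of Lemma 2 now acts pointwise. On
$\eta$ it is multiplication by $I-\lambda\Gamma$, where $\Gamma$ is an average of the
symmetric matrices in (H4). For small $\lambda$, the absolute row and column sums of
this matrix are at most $1-\lambda\kappa_1$. The same bound then holds for its norm on
every $\ell^p$. On $u$, the Euclidean norm of $\mathcal S$ is at most
$1-\lambda\kappa$. So the proof of Lemma 2 works for every $p>2$.

\head{Case (a).} By Section 3, $\bar\eta_T$, $\sup|\Psi|$ and the martingale part of
$\Psi$ have all moments. Lemma 1 gives $|\bar u|\le C(1+|\Psi|)$. Thus
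$\bar v\in\LL^p$, and all expectations below are finite.

Fix a coupling, and let $\Delta$ denote the difference between an unprimed and a primed
quantity. Put
\[
D=\Delta\bar\eta,\qquad w=\Delta\xi-GD,\qquad
N_t^2=\E\big[\sup_s|\Delta z_s|^2\,\big|\,\mathcal G_t\big].
\]
Then $D_0=0$, $w_0=0$, $\dot w=A\Delta\xi+B\Delta\bar u$ and $|\Delta z|\le N$. By
Lemma 1,
\[
\Delta Y\,dD\le0,\qquad\Delta\Psi\cdot B\Delta\bar u\le0,\qquad
|\Delta\bar u|\le C|\Delta\Psi| .
\]
Let $Q_t=\E[\int_{[t,T]}|\Delta\xi|^2d\mu\,|\,\mathcal G_t]$. Integration by parts and
(H2) give
\[
\Delta\Psi_t\cdot\Delta\xi_t\ge
\E\Big[\int_{[t,T]}\Delta(\nabla\ell)\cdot\Delta\xi\,d\mu\,\Big|\,\mathcal G_t\Big]
\ge\frac\kappa2Q_t-CN_t^2 .
\]
The definition of $\Psi$ gives $|\Delta\Psi_t|^2\le C(Q_t+N_t^2)$. Since
$D\,\Delta Y=\Delta\Psi\cdot(\Delta\xi-w)$, there is $c>0$ with
\begin{equation}
D\,\Delta Y\ge c|\Delta\Psi|^2-C(|w|^2+N^2).
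\tag{4.1}\label{4.1}
\end{equation}
In particular,
\begin{equation}
|\Delta\Psi|+|\Delta\bar u|+|\dot w|\le C(|D|+|w|+N).
\tag{4.2}\label{4.2}
\end{equation}
By (\ref{2.4}), $D\,\Delta g\ge cD^2-C(|w|^2+N^2+|\Delta\Psi|^2)$. Adding a large
multiple $\lambda$ of (\ref{4.1}), we obtain
\[
D(\Delta g+\lambda\Delta Y)\ge cD^2-C\lambda(|w|^2+N^2),
\]
with $c,C$ independent of $\lambda$. At the terminal time,
\[
D_T\Delta Y_T\ge\nu\big(cD_T^2-C(|w_T|^2+N_T^2)\big).
\]

The function $\varphi(a)=|a|^{p-2}a$ is increasing and $C^1$, and $\Delta Y$ is
continuous. Hence $\Delta Y\,d\varphi(D)\le0$. Integrating
$e^{-\lambda t}\Delta Y_t\varphi(D_t)$ by parts, we find
\[
\E\big[e^{-\lambda T}\Delta Y_T\varphi(D_T)\big]
+\E\int_0^Te^{-\lambda t}(\Delta g+\lambda\Delta Y)\varphi(D)\,dt\le0 .
\]
Write $\mathcal N(a)=\E\int_0^Te^{-\lambda t}|a_t|^pdt$. The last three displays and
Young's inequality yield
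\begin{equation}
\mathcal N(D)+\nu e^{-\lambda T}\E|D_T|^p\le
C\lambda^{p/2}\mathcal N(w)+Ce^{-\lambda T}\E|w_T|^p+C_\lambda\E\sup_t|\Delta z_t|^p .
\tag{4.3}\label{4.3}
\end{equation}
Since $w_t=\int_0^t\dot w\,ds$, the convolution inequality and H\"older's inequality
give
\[
\mathcal N(w)\le C\lambda^{-p}\mathcal N(\dot w),\qquad
e^{-\lambda T}\E|w_T|^p\le C\lambda^{1-p}\mathcal N(\dot w).
\]
For large $\lambda$, (\ref{4.2}) then gives
$\mathcal N(\dot w)\le C(\mathcal N(D)+\mathcal N(N))$. So the two terms involving $w$
in (\ref{4.3}) add up to at most
$C(\lambda^{-p/2}+\lambda^{1-p})(\mathcal N(D)+\mathcal N(N))$. Fix $\lambda$ so large
that the part containing $\mathcal N(D)$ is absorbed on the left. This bounds $D$ as
required in (\ref{3.1}), and (\ref{4.2}) bounds $\Delta\bar u$. \fin

\noindent\textbf{Example 1.} Let $n=m=1$, $G=1$ and $T=2$, and let
$f,\sigma,B,k,\nu,y$ all vanish. Take $\ell=\frac12(x-\sqrt{(t-1)_+})^2$, so that
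$\bar\eta_t=\sqrt{(t-1)_+}$. Replacing $\bar\eta$ by $\bar\eta\vee\rho$ on $[1,2]$ adds
at most $\rho^4/2$ to the cost, and changes the control by $\rho$ at $t=1$. Thus
(\ref{3.4}) fails for every $\delta>1/4$.

\medskip
Example 1 relies on the roughness of $\ell$ in time. With two singular controls, the
noise produces the same effect from constant data.

\head{Example 2.} Let $T=1$, and consider
\begin{equation}
x^1_t=y^1+\eta^1_t,\qquad x^2_t=y^2+W_t+\eta^2_t,\qquad
J=\frac12\E\int_0^1\big(|x^1_t-x^2_t|^2+|x^2_t|^2\big)dt .
\tag{4.4}\label{4.4}
\end{equation}
The Hessian of the running cost is
$\Gamma=\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$, and (H1)--(H4) hold
after a change of units. \textit{There is an initial point $y$ such that
$\bar\eta_0=0$ and, for every $\varepsilon>0$, some $\varepsilon$-optimal control
satisfies}
\begin{equation}
\sup_{0\le t\le1/2}|\eta^\varepsilon_t-\bar\eta_t|\ge(2\varepsilon/9)^{1/4}
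\quad\text{a.s.}
\tag{4.5}\label{4.5}
\end{equation}
By Theorems 1 and 2, the $L^2$ norm of this supremum is $O(\varepsilon^\delta)$ for all
$\delta<1/4$ and all $\varepsilon$-optimal controls. So the critical order of this
problem is exactly $1/4$.

To find $y$, leave the initial point free. Put $e_2=(0,1)$, and minimize
$\E\int_0^1\ell(a_t+W_te_2)dt$ over adapted processes $a\in L^2(dt\otimes\mathbb P)$ that
are right-continuous and nondecreasing on $(0,1)$. Let $a$ be the unique minimizer, and
put $X=a+We_2$. By Blumenthal's law, $y=a_{0+}\in[-\infty,\infty)^2$ is deterministic.
For each real $b$, both processes $a^i\pm(b-a^i)_+$ are nondecreasing. Hence
\begin{equation}
\E\int_0^1(\Gamma X_t)^i(b-a^i_t)_+\,dt=0,\qquad i=1,2 .
\tag{4.6}\label{4.6}
\end{equation}

\emph{The point $y$ is finite.} For a stopping time $\tau\le1$,
\[
\Big|\E\int_0^\tau W_t\,dt\Big|=|\E[\tau W_\tau]|\le(\E\tau^2\,\E\tau)^{1/2}\le\E\tau .
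\]
Take $b=(-4,-3)$ and $P=(b-a)_+$, componentwise. Each $P^i$ is adapted and
nonincreasing, so integration over its level sets gives
$|\E\int WP^idt|\le\E\int P^idt$. The off-diagonal entries of $\Gamma$ are negative, so
$\Gamma P\cdot P\le\Gamma(b-a)\cdot P$. Since $\Gamma b=(-1,-2)$ and
$\Gamma e_2=(-1,2)$, (\ref{4.6}) gives
\[
\E\int_0^1\Gamma P\cdot P\,dt\le\E\int_0^1\big((-1-W)P^1+(-2+2W)P^2\big)dt\le0 .
\]
Thus $y\ge b$. Constant perturbations of $a$ give $\E\int a\,dt=\E\int X\,dt=0$, so
$y\le0$.

\emph{The process $X^2$ stays above its initial value.} Fix $r\in(0,1)$, and let
$\widetilde W_s=(W_{r+(1-r)s}-W_r)/\sqrt{1-r}$. By Brownian scaling and the conditioning
argument of Lemma 2, the free problem on $(r,1)$ has the minimizer
\[
\tilde a_t=\sqrt{1-r}\;a_{(t-r)/(1-r)}(\widetilde W)-W_re_2 .
\]
The process $a\wedge\tilde a$ is feasible for that problem. Replacing $a$ by
$a\vee\tilde a$ after time $r$ is feasible for the free problem on $(0,1)$. Since
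$\ell(x\vee x')+\ell(x\wedge x')\le\ell(x)+\ell(x')$, this replacement does not increase
the cost. Uniqueness gives $a\ge\tilde a$. Letting $t\downarrow r$, we obtain
$X_r\ge\sqrt{1-r}\,y\ge y$. As $a^2$ is nondecreasing, it follows that
\[
X^2_t-y^2\ge R_t:=W_t-\min_{s\le t}W_s .
\]

\emph{The first component rises quickly.} For $\rho\ge0$, let
$\tau_\rho=\inf\{t:a^1_t\ge y^2+\rho\}\wedge1$. The left derivative of (\ref{4.6}) in $b$
gives $\E\int_0^{\tau_\rho}(X^1-X^2)dt=0$. Apply It\^o's formula to the cube and the
square of the reflected Brownian motion $R$. Then
\[
\rho\,\E\tau_\rho\ge\E\int_0^{\tau_\rho}R_t\,dt=\tfrac13\E R_{\tau_\rho}^3
\ge\tfrac13\big(\E R_{\tau_\rho}^2\big)^{3/2}=\tfrac13(\E\tau_\rho)^{3/2}.
\]
Hence $\E\tau_\rho\le9\rho^2$. The case $\rho=0$ gives $y^1\ge y^2$. On the other hand,
replacing $a^1_t$ by $a^1_t\wedge\sup_{s\le t}X^2_s$ does not increase the cost.
Uniqueness and $t\downarrow0$ give $y^1\le y^2$. So $y^1=y^2$.

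\emph{Conclusion.} Start (\ref{4.4}) at $y$. The optimal control is $\bar\eta=a-y$, and
$\bar\eta_0=0$. Let $\eta^\varepsilon=(\bar\eta^1\vee\rho,\bar\eta^2)$. By (\ref{4.6}),
\[
J(\eta^\varepsilon)-V=\frac12\E\int_0^1(\rho-\bar\eta^1_t)_+^2\,dt
\le\frac12\rho^2\,\E\tau_\rho\le\frac92\rho^4 .
\]
Since $|\eta^\varepsilon_0-\bar\eta_0|=\rho$, the choice
$\rho=(2\varepsilon/9)^{1/4}$ proves (\ref{4.5}).

\medskip
Without (H4), Theorem 1 gives a positive order which we do not claim to be sharp. We do
not know whether (H1)--(H3) alone imply every order below $1/4$.

\section*{Appendix}

\noindent The following property of the map $\Pi$ in (\ref{2.3}) was used in Lemma 2.
The truncation argument is classical in the theory of completely accretive operators
\cite{bc}. The point here is that the truncations preserve both monotonicity and
adaptedness.

\head{Proposition A1.} \textit{For any filtration satisfying the usual conditions, any
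$\lambda>0$, $p>2$ and $a,a'\in\LL^2$,}
\[
\|\Pi a-\Pi a'\|_{\LL^p}\le\|a-a'\|_{\LL^p}.
\]

\noindent\textbf{Proof.} The minimization defining $\Pi$ separates into one problem for
$u$ and one for each $\eta^i$. The first is solved by pointwise projection on
$\mathbb A_1$, which is nonexpansive. So let $a,a'$ be scalar, with images $\eta,\eta'$,
and put $D=\eta-\eta'$. For $c\ge0$, the processes
\[
\eta-(D-c)_+=\eta\wedge(\eta'+c),\qquad\eta'+(D-c)_+=\eta'\vee(\eta-c)
\]
are adapted, nonnegative and nondecreasing, and their sum is $\eta+\eta'$. Use them in
the variational inequalities for $\eta$ and $\eta'$ respectively, and add. The terms
containing $\Phi$ cancel, leaving
\[
\E\int\big(D-(a-a')\big)(D-c)_+\,d\mu\le0 .
\]
Exchange the two processes and add again:
\[
\E\int|D|(|D|-c)_+\,d\mu\le\E\int|a-a'|(|D|-c)_+\,d\mu .
\]
Put $T_N=(p-1)(p-2)\int_0^Nc^{p-3}(|D|-c)_+\,dc$. Then $T_N\le C_N|D|$ and
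$T_N\uparrow|D|^{p-1}$, so that $T_N^{p/(p-1)}\le|D|T_N$. Integration in $c$ and
H\"older's inequality give
\[
\E\int|D|T_N\,d\mu\le\|a-a'\|_{\LL^p}\Big(\E\int|D|T_N\,d\mu\Big)^{1-1/p}.
\]
The left side is finite, hence at most $\|a-a'\|_{\LL^p}^p$. Let $N\to\infty$. \fin

\begin{thebibliography}{99}

\bibitem{bm} S. Bahlali and B. Mezerdi, A general stochastic maximum principle for
singular control problems, \emph{Electron. J. Probab.} 10 (2005), 988--1004.

\bibitem{bc} P. B\'enilan and M. G. Crandall, Completely accretive operators, in
\emph{Semigroup Theory and Evolution Equations}, Dekker, New York, 1991, 41--75.

\bibitem{ch} A. Cadenillas and U. G. Haussmann, The stochastic maximum principle for a
singular control problem, \emph{Stochastics Stochastics Rep.} 49 (1994), 211--237.

\bibitem{cq} X. Chen and S. Qian, Regularity of concave singular control value
functions, arXiv:2609.23028.

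\bibitem{df} J. Dianetti and G. Ferrari, Multidimensional singular control and related
Skorokhod problem: sufficient conditions for the characterization of optimal controls,
arXiv:2103.08487.

\bibitem{groger} K. Gr\"oger, A $W^{1,p}$-estimate for solutions to mixed boundary value
problems for second order elliptic differential equations, \emph{Math. Ann.} 283 (1989),
679--687.

\bibitem{hav} M. Hafayed, S. Abbas and P. Veverka, On necessary and sufficient
conditions for near-optimal singular stochastic controls, arXiv:1110.5553.

\bibitem{kruk} \L. Kruk, Optimal policies for $n$-dimensional singular stochastic control
problems. Part I: The Skorokhod problem, \emph{SIAM J. Control Optim.} 38 (2000),
1603--1622.

\bibitem{lz} J. Li and G. \v{Z}itkovi\'c, Existence, characterization and approximation
in the generalized monotone-follower problem, arXiv:1505.02418.

\bibitem{meyers} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second
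order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} 17 (1963),
189--206.

\bibitem{ss} H. M. Soner and S. E. Shreve, Regularity of the value function for a
two-dimensional singular stochastic control problem, \emph{SIAM J. Control Optim.} 27
(1989), 876--907.

\bibitem{zhou} X. Y. Zhou, Stochastic near-optimal controls: necessary and sufficient
conditions for near-optimality, \emph{SIAM J. Control Optim.} 36 (1998), 929--947.

\end{thebibliography}
\end{document}
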